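\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dC}{\mathbb{C}}
\newcommand{\dZ}{\mathbb{Z}}
\newcommand{\dT}{\mathbb{T}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}
\title[Models of deformation with few observation times]
{Estimation in models of deformation with a bounded number of observation times}
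\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the periodic shape invariant model when the number $p$ of curves grows
while all curves are observed at the same $n$ times, $n$ being fixed. Each curve
has its own unknown translation, scale and height. For a generic smooth shape
and any sufficiently fine design, we prove that the shape can be estimated
consistently, under unknown laws for the deformations and the noise, if and only
if two observation times differ by an irrational fraction of the period. We then
find the exponent of the minimax risk for Gaussian noise of small level $\sigma$
and polynomially many curves. For a random design and smoothness $s$, the risk is
of order $(\sigma^2/p)^{2s/(2s+1)}+\sigma^{2s\gamma+o(1)}$, where
$\gamma=s(n-1)/(s(n-1)+1)$. The first term is the risk with known deformations.
The second comes from simultaneous Diophantine approximation of the observation
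times, and no design of $n$ points improves its exponent.
\end{abstract}

\maketitle

\section{INTRODUCTION}

Shape invariant models, which go back to Lawton \textit{et al.} \cite{LSM},
describe a family of curves as deformations of one unknown function. We consider
the version studied by Fraysse \cite{F}, after Bercu and Fraysse \cite{BF},
\begin{equation}\label{model}
Y_{i,j}=a_jf(X_i-\theta_j)+v_j+\varepsilon_{i,j},
\qquad 1\le i\le n,\quad 1\le j\le p,
\end{equation}
where $f$ has period one. A feature of \cite{F} is that the times $X_i$ are
shared by all the curves and yet random, whereas \cite{BGe}, \cite{GLM} and
\cite{V} use a regular grid. In \cite{F}, $p$ is fixed and $n$ grows. The
electrocardiograms analysed there suggest the opposite regime, since the device
sets the number of samples per beat and a longer recording only adds beats. Each
new curve then brings three parameters which cannot be estimated consistently
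\cite{BC}, as in the problem of Neyman and Scott \cite{NS}. The results of Kneip
and Gasser \cite{KG}, Kneip and Engel \cite{KE}, and Bigot and Gendre \cite{BGe}
on the estimation of $f$ all require $n\to\infty$. We ask whether the whole
function $f$ can be learned when $n$ stays fixed, and how accurately. It turns
out that the answer depends on the arithmetic of the design, and that the random
design of \cite{F} gives the best possible exponent.

The first question is identifiability. Bigot and Gadat \cite{BGa} recover $f$
from continuously observed curves when the law of the shifts is known, and
Bendory \textit{et al.} \cite{B+} identify generic finite-dimensional signals
from subsampled copies with uniform shifts. The work closest to ours is that of
Rupniewski \cite{R2}, see also \cite{R1}. He proved, by means of rotation
numbers, that the set of noiseless trains of equidistant samples of a periodic
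signal can determine that signal when the sampling step is incommensurable with
the period, and that this condition cannot be dropped. Equidistant trains overlap
after a shift by one step. With a generic design, two differently shifted curves
sample at most one common point of $f$, and the unknown scales and heights
prevent us from comparing their values there. We overcome this with an inequality
resembling the nonlocal Korn inequalities of elasticity \cite{MD}. It reduces the
problem to a cohomological equation over rotations, of the kind met in
\cite{H}, and gives a stability estimate for every sufficiently fine design.
Together with the deconvolution theorem of Gassiat \textit{et al.} \cite{GLL}, it
shows that $f$ can be estimated consistently exactly when the design is not
contained in a regular grid of the circle.

The second question is the rate of convergence. For Gaussian noise of level
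$\sigma$, we build an estimator from local polynomials with errors in variables,
in the spirit of Delaigle \textit{et al.} \cite{DFC} and Stefanski \cite{S},
followed by a correction which solves the cohomological equation. For
$p=\lceil\sigma^{-\beta}\rceil$ and almost every sufficiently fine design, its
risk is at most of order
\begin{equation}\label{rate}
\Bigl(\frac{\sigma^2}{p}\Bigr)^{2s/(2s+1)}+\sigma^{2s\gamma+o(1)},
\qquad \gamma=\frac{s(n-1)}{s(n-1)+1}.
\end{equation}
Thus a bounded number of points per curve is enough to do as well as if the $3p$
deformation parameters were known, up to an explicit critical value of $\beta$.

The last question is optimality. We prove that both terms of \eqref{rate} are
lower bounds for every design. For the second one we use the method of matching
moments \cite{LNS}. A fast oscillation of $f$, together with a small change in
the law of the shifts, hides a much larger slow oscillation whose frequency
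nearly resonates with the design.

Section 2 lists the hypotheses. Identifiability is treated in Section 3 and rates
in Section 4, and Section 5 compares three designs. The proofs occupy Sections 6
and 7. Section 8 collects elementary facts on small divisors and on the class of
shapes.

\section{MODEL AND HYPOTHESIS}

Let $\dT=\dR/\dZ$ and $e_k(u)=\exp(2\pi\mathrm{i}ku)$. We write $\|\psi\|$ for
the norm in $L^2(\dT)$ and $c_k(\psi)=\int\psi e_{-k}$ for the Fourier
coefficients. For a shape $f$, put $\Phi_f=(f,f',1)$.

Fix an integer $s\ge2$ and constants $L,\kappa>0$, $A\ge 2$. Let $\cF$ be the set
of real functions $f$ on $\dT$ such that $f^{(s-1)}$ is $L$-Lipschitz,
\begin{equation}\label{norm}
c_0(f)=0,\qquad c_1(f)=1,
\end{equation}
and, for all integers $m\ne0$ and all $b,b'\in\dC^3$,
\begin{equation}\label{nondeg}
\|b\cdot\Phi_f-e_m\,b'\cdot\Phi_f\|^2\ge\kappa\,(|b|^2+|b'|^2).
\end{equation}
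Any shape with a nonzero first Fourier coefficient, as assumed in \cite{F}, is
brought to \eqref{norm} by a unique choice of height, positive scale and origin.
Condition \eqref{nondeg} holds for some $\kappa>0$ as soon as the six functions
$f,f',1,e_mf,e_mf',e_m$ are linearly independent for each $m\geq1$. It only
excludes solutions of particular first order differential equations, such as the
pure sinusoid, and it holds on a dense open set. It holds for
\[
f_0(u)=2\sum_{k=1}^5\cos(2\pi ku),
\]
which is twice the shape simulated in \cite{F}. These facts are proved in Section
8. We take $L>\|f_0^{(s)}\|_\infty$, and $\kappa$ so small that $f_0$ satisfies
\eqref{nondeg} with $2\kappa$. Then $f_0+\psi\in\cF$ whenever
$c_0(\psi)=c_1(\psi)=0$ and $\|\psi^{(s)}\|_\infty$ is small enough.

All statements are conditional on the observation times, which are distinct
points $x_1,\dots,x_n$ of $\dT$. The mesh $\Delta$ is the largest gap between two
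neighbouring times. Our hypotheses are the following.
\begin{itemize}
\item[$(\cH_1)$] We have $\Delta\le\Delta_0$, where $0<\Delta_0\le1/7$ is a
constant, chosen in Section 6, which depends only on $s$, $L$ and $\kappa$.
\item[$(\cH_2)$] The shape $f$ belongs to $\cF$.
\item[$(\cH_3)$] The triples $(a_j,\theta_j,v_j)$ are independent, with a common
unknown law $G$ on $[1/A,A]\times\dT\times[-A,A]$. The law of $\theta_j$ has a
density with values in $[1/A,A]$.
\item[$(\cH_4)$] The errors $\varepsilon_{i,j}$ are independent of each other and
of the triples. They have a common unknown law $Q$, with mean zero and variance
at most $A^2$.
\end{itemize}
Treating incidental parameters as a sample from an unknown law is the formulation
of Kiefer and Wolfowitz \cite{KW}. The three components may be dependent. If the
times are drawn independently from a density bounded away from zero, then
$(\cH_1)$ fails with a probability which is exponentially small in $n$.

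Let $w_i$ be the length of the arc of points which are closer to $x_i$ than to
the other times. For $\dR^n$-valued functions we use the norm
$\|\Gamma\|^2=\sum_iw_i\|\Gamma_i\|^2$. The design enters our results through the
small divisors
\begin{equation}\label{lambda}
\lambda_k=\frac12\sum_{i,l}w_iw_l|e_k(x_i)-e_k(x_l)|^2
=1-\Bigl|\sum_iw_ie_k(x_i)\Bigr|^2
\end{equation}
and through the modulus defined, for $\delta>0$ and with $\delta/0=\infty$, by
\begin{equation}\label{omega}
\omega(\delta)=\sup_{k\ge1}\ \min\bigl(k^{-s},\,\delta/\sqrt{\lambda_k}\bigr).
\end{equation}
This function is nondecreasing and subadditive, and
\begin{equation}\label{omegaprop}
\min(1,\delta)\le\omega(\delta)\le1,\qquad
\omega(u\delta)\le\max(1,u)\,\omega(\delta).
\end{equation}
It tends to zero with $\delta$ if and only if $\lambda_k>0$ for all $k\geq1$,
that is, if and only if some difference $x_i-x_l$ is irrational.

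\section{IDENTIFIABILITY OF THE SHAPE FUNCTION}

For $y\in\dR^n$, let
\[
\bar y=\sum_iw_iy_i,\qquad Z(y)=\sum_iw_i(y_i-\bar y)e_{-1}(x_i),
\]
and, when $Z(y)\ne0$,
\[
\tau(y)=\frac{\arg Z(y)}{2\pi}\in\dT,\qquad S(y)=\frac{y-\bar y\one}{|Z(y)|},
\]
where $\one=(1,\dots,1)$. Statistics of this type estimate the deformation
parameters in \cite{F}. For fixed $n$ they are biased even without noise, and we
only use them as coordinates. Put $F_f(t)=(f(x_i+t))_{1\le i\le n}$. We check in
Section 6 that, under $(\cH_1)$ and $(\cH_2)$,
\[
Z(F_f(t))=\rho_f(t)\,e_1(\phi_f(t)),
\]
where $\rho_f>0$ and $\phi_f$ is a diffeomorphism of $\dT$. We define the
\emph{profile} $\Gamma_f:\dT\to\dR^n$ by
\begin{equation}\label{profile}
F_f(t)=\overline{F_f(t)}\,\one+\rho_f(t)\,\Gamma_f(\phi_f(t)).
\end{equation}
Every noiseless curve $y=aF_f(-\theta)+v\one$ with $a>0$ satisfies
\begin{equation}\label{regression}
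\tau(y)=\phi_f(-\theta),\qquad S(y)=\Gamma_f(\tau(y)).
\end{equation}
Hence the profile is what noiseless data reveal. The difficulty is to recover $f$
from it, since $\rho_f$, $\phi_f$ and $\overline{F_f}$ are unknown functions.

\begin{thm}\label{stab}
Assume $(\cH_1)$. There is a constant $C$, depending only on $s$, $L$ and
$\kappa$, such that for all $f,\wt f\in\cF$ and $\delta>0$,
\[
\|\Gamma_f-\Gamma_{\wt f}\|\le\delta
\quad\Longrightarrow\quad
\|f-\wt f\|\le C\,\omega(\delta).
\]
\end{thm}

\begin{thm}\label{dicho}
Assume $(\cH_1)$ to $(\cH_4)$. If some difference $x_i-x_l$ is irrational, there
are estimators $\wh f_p$ such that
\[
\lim_{p\to\infty}\ \sup_{f,G,Q}\ \dE\|\wh f_p-f\|^2=0.
\]
If all the differences are rational, there are two admissible triples $(f,G,Q)$
with different shapes which give the same law to the observations.
\end{thm}

\begin{rem}
The obstruction in the rational case is not due to the heights alone. If all the
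$k(x_i-x_1)$ are integers, the shape $u\mapsto f(u+\eta\sin2\pi ku)$, sampled at
the points $x_i+t$, coincides with $f$ sampled at the points $x_i+t'$, where
$t'=t+\eta\sin2\pi k(x_1+t)$.
\end{rem}

\section{ESTIMATION OF THE SHAPE FUNCTION}

In this section, $(\cH_4)$ is strengthened as follows.
\begin{itemize}
\item[$(\cH_4')$] Hypothesis $(\cH_4)$ holds with $Q=\mathcal{N}(0,\sigma^2)$,
where $0<\sigma\le1$ is known.
\end{itemize}
The minimax risk and the usual nonparametric rate are
\[
\cR(p,\sigma)=\inf_{\wh f}\ \sup_{f,G}\ \dE\|\wh f-f\|^2,\qquad
r=K^{-s}\quad\text{with}\quad K=(p/\sigma^2)^{1/(2s+1)},
\]
the supremum being taken under $(\cH_2)$ and $(\cH_3)$. For the sharpest upper
bound we add a Diophantine condition, which holds for almost every design with
$n\ge7$.
\begin{itemize}
\item[$(\cH_5)$] There are $c>0$ and $0<\nu\le1/5$ such that
$\sqrt{\lambda_k}\ge ck^{-\nu}$ for all $k\ge1$.
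\end{itemize}
Fix $0<\epsilon<1$. The estimator is built in three steps.

\smallskip
\noindent\textbf{Step 1. The profile.}
Let $\cL=\frac12\sum_i\partial_i^2$ on $\dR^n$, let $N$ be an integer with
$(2N+2)\epsilon\ge s(s+1)$, and put
\[
\psi^*=\sum_{q=0}^N\frac{(-\sigma^2\cL)^q}{q!}\,\psi .
\]
Choose a smooth function $\chi:\dR^n\to[0,1]$, with compact support in
$\{Z\neq0\}$, which equals one at all the possible noiseless curves. Choose also
a smooth kernel $\cK:\dR\to[0,1]$, supported in $[-1,1]$ and equal to one on
$[-1/2,1/2]$. Given a bandwidth $h$ with $1/h$ an integer, let $I_m$, for
$1\le m\le1/h$, be the arc of length $h$ centred at $mh$, and set
\[
P_m(t)=\Bigl(\Bigl(\frac{t-mh}{h}\Bigr)^q\Bigr)_{0\le q<s},\qquad
\cK_m(y)=\chi(y)\,\cK\Bigl(\frac{\tau(y)-mh}{h}\Bigr).
\]
Writing $P_m$ also for $P_m\circ\tau$, and $Y_j=(Y_{i,j})_i$, we compute
\[
\wh H_m=\frac1{ph}\sum_{j=1}^p(\cK_mP_mP_m^T)^*(Y_j),\qquad
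\wh B_m=\frac1{ph}\sum_{j=1}^p(\cK_mP_mS^T)^*(Y_j).
\]
These sums can be accumulated one curve at a time. Let
$\wh b_m=\wh H_m^{-1}\wh B_m$ if the smallest eigenvalue of $\wh H_m$ is at least
a constant $\kappa_0>0$ specified in Section 7, and $\wh b_m=0$ otherwise. We put
$\wh\Gamma=\wh b_m^TP_m$ on $I_m$.

\smallskip
\noindent\textbf{Step 2. A pilot shape.}
Compute $\wh\Gamma^{(1)}$ from the first half of the curves, with
$h=\max(K^{-1},\sigma^{1-\epsilon/s})$ rounded up to the reciprocal of an
integer. Let $\wt f$ minimize $\|\wh\Gamma^{(1)}-\Gamma_{\wt f}\|$, up to $r$,
over a countable subset of $\cF$ whose profiles are dense among all profiles.

\smallskip
\noindent\textbf{Step 3. A correction.}
This step is used only when $(\cH_5)$ holds and $\sigma^{s-\epsilon}<r$. For
$W:\dT\to\dR^3$ and $D:\dT\to\dR^n$, define functions of $(t,i,l)$ by
\[
\nabla W=W(t+x_i)-W(t+x_l),\qquad \cS D=D_l(t+x_i)-D_i(t+x_l).
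\]
Such functions are given the norm
$\|V\|^2=\sum_{i,l}w_iw_l\int|V(t,i,l)|^2dt$, and we put
$\cA_fV=\Phi_f(t+x_i+x_l)\cdot V$. Compute $\wh\Gamma^{(2)}$ from the second half
of the curves, with $h=\max(K^{-1-\nu/s},\sigma^{1-\epsilon/s})$ rounded as
before, and let
\[
\wh D=\rho_{\wt f}\,\bigl(\wh\Gamma^{(2)}-\Gamma_{\wt f}\bigr)\circ\phi_{\wt f}.
\]
Let $\wh V$ minimize $\|\cA_{\wt f}V-\cS\wh D\|$ over the closure of the range of
$\nabla$. With $\delta=K^{-s-\nu}+\sigma^{s-\epsilon}$ and
$J=\{0<|k|\le K:\lambda_k\ge\delta^2k^{2s}\}$, we finally set
\begin{equation}\label{fhat}
\wh W=\sum_{k\in J}\frac{\langle\wh V,\nabla e_k\rangle}{2\lambda_k}\,e_k,
\qquad
\wh f=\wt f-\Phi_{\wt f}\cdot\bigl(\wh W(\cdot-x_1)+b\bigr).
\end{equation}
The inner product is taken coordinatewise, and $b\in\dR^3$ is the unique vector
for which $\wh f$ satisfies \eqref{norm}.

\smallskip
In the next three theorems, constants may depend on $s,L,\kappa,A,\epsilon$ and
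on the design, but not on $p$ or $\sigma$.

\begin{thm}\label{upper}
Assume $(\cH_1)$ to $(\cH_3)$ and $(\cH_4')$. For $\sigma$ small enough and all
$p\ge1/\sigma$,
\begin{equation}\label{up1}
\cR(p,\sigma)\le C\,\omega(r+\sigma^{s-\epsilon})^2 .
\end{equation}
If $(\cH_5)$ also holds, then
\begin{equation}\label{up2}
\cR(p,\sigma)\le C\bigl(r^2+\omega(\sigma^{s-\epsilon})^2\bigr).
\end{equation}
\end{thm}

\begin{thm}\label{lower}
Assume $(\cH_2)$, $(\cH_3)$ and $(\cH_4')$. For every design and every
$\epsilon>0$, there is $c>0$ such that, for all $p\ge1$ and $0<\sigma\le1$,
\[
\cR(p,\sigma)\ge c\,\bigl(r^2+\omega(\sigma^sp^{-\epsilon})^2\bigr).
\]
\end{thm}

\begin{thm}\label{main}
Assume $(\cH_2)$, $(\cH_3)$ and $(\cH_4')$. Let $p=\lceil\sigma^{-\beta}\rceil$
with $\beta\ge1$, let $\sigma\to0$, and let $\gamma$ be given by \eqref{rate}.
\begin{enumerate}
\item If the times are drawn independently from a density then, almost surely on
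the event $(\cH_1)$,
\begin{equation}\label{exponent}
\lim_{\sigma\to0}\frac{\log\cR(p,\sigma)}{\log\sigma}
=2s\min\Bigl(\frac{\beta+2}{2s+1},\,\gamma\Bigr).
\end{equation}
If in addition $\beta<(2s+1)\gamma-2$, then
$\cR(p,\sigma)\asymp(\sigma^2/p)^{2s/(2s+1)}$.
\item For any design of $n\ge2$ points, the upper limit of
$\log\cR(p,\sigma)/\log\sigma$ is at most the right-hand side of
\eqref{exponent}.
\item For any design satisfying $(\cH_1)$ and any $\beta\ge2s-1$, we have
$\cR(p,\sigma)=\sigma^{o(1)}\omega(\sigma^s)^2$.
\end{enumerate}
\end{thm}

\begin{rem}
For fixed $\sigma$, Theorem \ref{lower} shows that the convergence in Theorem
\ref{dicho} is slower than every negative power of $p$. This is why rates are
stated for small noise.
\end{rem}

\begin{rem}
The scales are positive and the shifts cover the whole circle, as in the
alternative constraints $(\cH_4')$ and $(\cH_4'')$ of \cite{F}. We do not treat
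shifts confined to a short arc, scales of both signs, noise laws which depend on
the curve, or shapes violating \eqref{nondeg}. We have not tried to optimize
$\Delta_0$.
\end{rem}

\section{EXAMPLES}

We compare three designs satisfying $(\cH_1)$, for $\beta\ge2s-1$. By
\eqref{lambda}, with constants depending on the design,
\begin{equation}\label{dist}
\sqrt{\lambda_k}\asymp\max_i\,\dist\bigl(k(x_i-x_1),\dZ\bigr).
\end{equation}
For the regular grid $x_i=i/n$, we have $\omega(\delta)\ge n^{-s}$, and the risk
does not tend to zero. Now add to this grid a single point $x$ which is a
quadratic irrational. The $\lambda_k$ are bounded below unless $n$ divides $k$,
in which case $\sqrt{\lambda_k}\asymp\dist(kx,\dZ)$. The theorems of Liouville
and Dirichlet give $\omega(\delta)\asymp\delta^{s/(s+1)}$, so that the risk is
$\sigma^{2s^2/(s+1)+o(1)}$. Finally, for the random design, the risk is
$\sigma^{2s\gamma+o(1)}$. When $s=2$, the three risks are
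\[
\asymp1,\qquad \sigma^{8/3+o(1)},\qquad \sigma^{4-4/(2n-1)+o(1)},
\]
and the random design attains the rate with known deformations for
$1\le\beta<3-5/(2n-1)$.

\section{PROOFS OF THE IDENTIFIABILITY RESULTS}

In this section, constants depend only on $s$, $L$ and $\kappa$. We decrease
$\Delta_0$ finitely many times.

\subsection{Construction of the profile.}\label{construction}
For a Lipschitz function $\psi$, we have
$|\sum_iw_i\psi(x_i)-\int\psi|\le\Delta\operatorname{Lip}(\psi)$. The derivatives
of $f\in\cF$ of order $0$ to $s$ are bounded by $L$. We apply the previous
inequality to $f(\cdot+t)$, to $f'(\cdot+t)$ and to their products with $e_{-1}$.
By \eqref{norm}, the functions
\[
\overline{F_f(t)}\qquad\text{and}\qquad e_{-1}(t)Z(F_f(t))-1
\]
are $O(\Delta)$ together with their first derivatives. Their derivatives up to
order $s$ are $O(1)$. Taking a logarithm, we see that $\rho_f-1$ and
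$\phi_f-\mathrm{id}$ have the same properties when $\Delta$ is small. We choose
$\Delta_0$ so that $\rho_f$ and $\phi_f'$ take their values in $[1/2,2]$ for
every design of mesh at most $3\Delta_0$. Then $\phi_f$ is a diffeomorphism, and
$\phi_f^{-1}$ and $\Gamma_f$ have uniformly bounded derivatives up to order $s$.
Moreover, the map $(a,\theta,v)\mapsto y=aF_f(-\theta)+v\one$ is injective, since
$\tau(y)$ gives $\theta$, then $|Z(y)|$ gives $a$, and $\bar y$ gives $v$.

\subsection{A rigidity inequality.}
The next lemma recovers the three coordinates of $\nabla W$ from a single linear
combination of them.

\begin{lem}\label{korn}
Under $(\cH_1)$, for all $f\in\cF$ and $W\in L^2(\dT;\dR^3)$,
\[
\|\cA_f\nabla W\|\ge\frac{\sqrt\kappa}{2}\,\|\nabla W\|.
\]
\end{lem}

\begin{proof}
Fix $t$, and let $V=\sum_mV_me_m$ belong to $L^2(\dT;\dR^3)$. In the variables
$x$ and $u=t+x+x'$, the function $\Phi_f(t+x+x')\cdot(V(x)-V(x'))$ has $m$-th
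Fourier coefficient in $x$ equal to
\[
\Phi_f(u)\cdot V_m-e_{-m}(u)\,\Phi_f(u)\cdot\bigl(e_m(t)V_{-m}\bigr).
\]
Parseval's identity and \eqref{nondeg} give
\begin{align*}
\iint\bigl|\Phi_f(t+x+x')\cdot(V(x)-V(x'))\bigr|^2dx\,dx'
&\ge2\kappa\sum_{m\ne0}|V_m|^2\\
&=\kappa\iint|V(x)-V(x')|^2dx\,dx'.
\end{align*}
Take $V$ equal to $W(t+x_i)$ on the arc which defines $w_i$. On the product of
the arcs $i$ and $l$, the vector $\Phi_f(t+x+x')$ differs from
$\Phi_f(t+x_i+x_l)$ by $O(\Delta)$. After integration in $t$, the triangle
inequality yields
$\|\cA_f\nabla W\|\ge(\sqrt\kappa-C\Delta)\|\nabla W\|$.
\end{proof}

\subsection{Proof of Theorem \ref{stab}.}
We introduce the deformation $W=(W_1,W_2,W_3)$ which best matches, in our
coordinates, the curve $F_{\wt f}(t)$ with a curve of shape $f$. It is defined by
\begin{gather*}
t+W_2(t)=\phi_f^{-1}(\phi_{\wt f}(t)),\qquad
1+W_1(t)=\frac{\rho_{\wt f}(t)}{\rho_f(t+W_2(t))},\\
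W_3(t)=\overline{F_{\wt f}(t)}-(1+W_1(t))\,\overline{F_f(t+W_2(t))}.
\end{gather*}
By Section \ref{construction},
\begin{equation}\label{Wbound}
\|W\|_\infty\le C\Delta,\qquad \|W^{(s)}\|_\infty\le C .
\end{equation}
Put $d=\|\Gamma_f-\Gamma_{\wt f}\|$ and
$D=\rho_{\wt f}\,(\Gamma_f-\Gamma_{\wt f})\circ\phi_{\wt f}$, so that
$\|D\|\le Cd$. For $z\in\dR^3$, let $\cT(u,z)=(1+z_1)f(u+z_2)+z_3$. Then
\eqref{profile} gives, for all $t$ and $i$,
\begin{equation}\label{match}
\cT(t+x_i,W(t))=\wt f(t+x_i)+D_i(t).
\end{equation}
We use this identity at $t+x_i$ with index $l$, and at $t+x_l$ with index $i$.
Both involve the value of $\wt f$ at $u=t+x_i+x_l$, which disappears by
subtraction:
\[
\cT(u,W(t+x_i))-\cT(u,W(t+x_l))=\cS D(t,i,l).
\]
The gradient of $\cT(u,\cdot)$ at $z$ is $\Phi_f(u)+O(|z|)$. Hence
\begin{equation}\label{lin}
\|\cA_f\nabla W-\cS D\|\le C\|W\|_\infty\|\nabla W\|.
\end{equation}
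Since $\|\cS D\|\le2\|D\|$, we obtain from Lemma \ref{korn} and \eqref{Wbound},
for $\Delta_0$ small enough,
\begin{equation}\label{cocycle}
2\sum_{k\ne0}\lambda_k|c_k(W)|^2=\|\nabla W\|^2\le Cd^2 .
\end{equation}
Let $d\le\delta\le1$ and $\bar W=c_0(W)$. By \eqref{omega}, we have
$1\le\omega(\delta)^2(k^{2s}+\lambda_k/\delta^2)$ for all $k\ne0$. Therefore
\eqref{Wbound} and \eqref{cocycle} imply $\|W-\bar W\|\le C\omega(\delta)$. We
insert this in \eqref{match}, with an index $i$ such that $\|D_i\|\le\|D\|$, and
find
\[
\|\cT(\cdot,\bar W)-\wt f\|\le C\omega(\delta).
\]
The Fourier coefficients of order $0$ and $1$ of $\cT(\cdot,\bar W)$ are
$\bar W_3$ and $(1+\bar W_1)e_1(\bar W_2)$, while those of $\wt f$ are $0$ and
$1$. As $|\bar W|\le C\Delta$ is small, it follows that
$|\bar W|\le C\omega(\delta)$. Consequently,
\begin{equation}\label{Wsmall}
\|W\|+\|f-\wt f\|\le C\omega(\delta).
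\end{equation}
For $\delta>1$, this bound is trivial because $\omega(\delta)=1$. \qed

\subsection{Proof of Theorem \ref{dicho}.}
Suppose first that all the differences are rational, and choose $k\ge2$ such that
all the $k(x_i-x_1)$ are integers. Take $a_j=1$ and $\theta_j$ uniform. The shape
$f_0$ with $v_j=0$, and the shape $f_0+\eta\cos(2\pi k\,\cdot)$ with
$v_j=-\eta\cos2\pi k(x_1-\theta_j)$, produce the same observations. Both are
admissible for $\eta$ small.

Suppose now that some difference is irrational. We use the following case of
\cite[Theorem 1 of the arXiv version]{GLL}. Consider compactly supported random
vectors $y=(y',y'')$ such that, for each complex $z'$, the function
$z''\mapsto\dE\exp(\mathrm{i}z'\cdot y'+\mathrm{i}z''\cdot y'')$ is not
identically zero, and such that the same holds with the two blocks exchanged. Let
the noise $(\varepsilon',\varepsilon'')$ be independent of $y$, with
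$\varepsilon'$ independent of $\varepsilon''$. Then, within this class, the law
of $y+\varepsilon$ determines the laws of $y$ and of $\varepsilon$ up to a
translation.

Number the times in circular order, and let $y'$ and $y''$ be the odd and the
even coordinates of a noiseless curve. Both subdesigns have mesh at most
$3\Delta_0$. By Section \ref{construction}, each block determines $(a,\theta,v)$,
and so it is a measurable function of the other. If the function above vanished
identically for some $z'$, we would have
$0=\dE[\exp(\mathrm{i}z'\cdot y')|y'']=\exp(\mathrm{i}z'\cdot y')$, which is
absurd. The cited theorem applies, and the translation is zero because the noise
is centred. Thus the law of $Y_1$ determines that of $y$. Since $\tau(y)$ has
full support and $\Gamma_f$ is continuous, it determines $\Gamma_f$ by
\eqref{regression}. Letting $\delta\to0$ in Theorem \ref{stab}, we see that it
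determines $f$.

The set of admissible $(f,G,Q)$ is compact for the $C^1$ and weak topologies. The
characteristic function of $Y_1$, seen in the $L^2$ space of the standard
Gaussian measure on $\dR^n$, depends continuously on $(f,G,Q)$. By compactness,
for each $\eta>0$, the distance between two such characteristic functions is
bounded below when the shapes are at distance at least $\eta$. The empirical
characteristic function has mean squared error at most $1/p$ in this space. We
minimize the distance to it, up to $1/p$, over a countable dense set of
parameters. The resulting shape converges to $f$ in probability, uniformly, and
$\cF$ is bounded. \qed

\section{PROOFS OF THE MINIMAX RESULTS}

From now on, constants may also depend on $A$, $\epsilon$ and the design. We
first analyse Step 1.

\begin{lem}\label{lemprofile}
Assume $(\cH_1)$ to $(\cH_3)$ and $(\cH_4')$, with $\sigma$ small,
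$p\ge1/(3\sigma)$ and
$\max(\sigma^{1-\epsilon/s},p^{-3/4})\le h\le2\sigma^{1/s}$. Then
$\wh\Gamma=\Gamma_f+\Xi+\Lambda$ where, for every deterministic
$\psi\in L^2(\dT;\dR^n)$,
\[
\dE\langle\Xi,\psi\rangle^2\le C\frac{\sigma^2}{p}\|\psi\|^2,\qquad
\dE\|\Xi\|^4\le C\Bigl(\frac{\sigma^2}{ph}\Bigr)^2,\qquad
\dE\|\Lambda\|^4\le C\Bigl(h^s+\frac{\sigma}{ph}\Bigr)^4 .
\]
\end{lem}

\begin{proof}
Write a generic observation as $Y=y+\sigma\xi$, with $\xi$ standard Gaussian. The
derivative in $u$ of $e^{u\cL}\sum_{q\le N}(-u\cL)^q\psi/q!$ is
$e^{u\cL}(-u)^N\cL^{N+1}\psi/N!$. Hence, if the derivatives of order $2N+2$ of a
smooth compactly supported function $\psi$ are $O(h^{-2N-2})$, then
\begin{equation}\label{unbias}
|\dE\psi^*(Y)-\dE\psi(y)|\le C(\sigma/h)^{2N+2}\le Ch^{s+1}.
\end{equation}
By \eqref{regression} and $(\cH_3)$, the density of $\tau(y)$ is bounded above
and below. Therefore \eqref{unbias} shows that $H_m=\dE\wh H_m$ has its smallest
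eigenvalue at least $2\kappa_0$, for some $\kappa_0>0$ independent of $f$, $G$,
$m$ and $h$. This is the constant used in Step 1. The maps $\tau$ and $S$ are
Lipschitz on the support of $\chi$. So the event
$E_m=\{Y\in\operatorname{supp}\cK_m\}$ satisfies
\begin{equation}\label{window}
\dP(E_m|\xi)\le Ch(1+|\xi|),
\end{equation}
and at most three of these events occur together.

Let $b_m^TP_m$ be the Taylor polynomial of degree $s-1$ of $\Gamma_f$ at $mh$,
and put
\[
R_m=S-b_m^TP_m,\qquad \Psi_m=\cK_mP_mR_m^T,\qquad
T_m=\wh B_m-\wh H_mb_m=\frac1{ph}\sum_j\Psi_m^*(Y_j).
\]
On the support of $\cK_m$, the derivatives of $R_m$ of each order are $O(1)$, and
those of $\cK_mP_m$ of order $q$ are $O(h^{-q})$. By \eqref{regression}, we have
$|R_m(y)|\le Ch^s$ when $y$ is in this support, and
$|R_m(Y)|\le C(h^s+\sigma|\xi|)$ on $E_m$. Using \eqref{unbias} and
$h^s\le C\sigma\le Ch$, we get
\begin{equation}\label{Psi}
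|\dE T_m|\le Ch^s,\qquad
|\Psi_m^*(Y)|\le C\Bigl(|R_m(Y)|+\frac{\sigma^2}{h}\Bigr)\mathrm{I}_{E_m}
\le C\sigma(1+|\xi|)\mathrm{I}_{E_m}.
\end{equation}
The summands of $\wh H_m$ are likewise bounded by $C\mathrm{I}_{E_m}$. Since
$ph\ge1$, Rosenthal's inequality and \eqref{window} give, for every $q\ge2$,
\begin{equation}\label{rosenthal}
\dE|T_m-\dE T_m|^q\le C_q\sigma^q(ph)^{-q/2},\qquad
\dE|\wh H_m-H_m|^q\le C_q(ph)^{-q/2}.
\end{equation}
Define $\Xi=(T_m-\dE T_m)^TH_m^{-1}P_m$ on $I_m$. When the smallest eigenvalue of
$\wh H_m$ is at least $\kappa_0$,
\[
\wh b_m-b_m-H_m^{-1}(T_m-\dE T_m)
=\wh H_m^{-1}\dE T_m+(\wh H_m^{-1}-H_m^{-1})(T_m-\dE T_m).
\]
Otherwise, the left-hand side is $O(1+|T_m-\dE T_m|)$. This second case has a
probability smaller than any power of $\sigma$, by \eqref{rosenthal} and
$ph\ge p^{1/4}$. The two bounds on fourth moments follow from \eqref{Psi},
\eqref{rosenthal} and Jensen's inequality over the arcs $I_m$.

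Finally, $\langle\Xi,\psi\rangle$ is the centred mean of $p$ independent copies
of a variable bounded by
$C\sigma(1+|\xi|)\sum_m\mathrm{I}_{E_m}h^{-1}\int_{I_m}|\psi|$. By
\eqref{window} and the Cauchy--Schwarz inequality, the second moment of this
variable is at most $C\sigma^2\sum_m\int_{I_m}|\psi|^2\le C\sigma^2\|\psi\|^2$.
\end{proof}

\subsection{Proof of Theorem \ref{upper}.}
Since $p\ge1/\sigma$ and $s\ge2$,
\begin{equation}\label{sizes}
r=\sigma\sqrt{K/p}\le\sigma,\qquad K\le p^{3/5}.
\end{equation}
Lemma \ref{lemprofile} thus applies to each half of the sample, with the
bandwidths of Steps 2 and 3. Let $d=\|\Gamma_{\wt f}-\Gamma_f\|$ and
$\Theta=1+d/(r+\sigma^{s-\epsilon})$. As
$d\le2\|\wh\Gamma^{(1)}-\Gamma_f\|+r$, the lemma gives $\dE\Theta^4\le C$. By
Theorem \ref{stab} and \eqref{omegaprop},
\[
\|\wt f-f\|\le C\Theta\,\omega(r+\sigma^{s-\epsilon}).
\]
This proves \eqref{up1}, and also \eqref{up2} when $\sigma^{s-\epsilon}\ge r$.

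Assume now $(\cH_5)$ and $\sigma^{s-\epsilon}<r$. We condition on the first half
of the sample and use the functions $W$ and $D$ from the proof of Theorem
\ref{stab}. By Lemma \ref{arith} below, $\omega(K^{-s-\nu})\le Cr$, and hence
$\omega(r)\le CK^\nu r$. It follows from \eqref{cocycle} and \eqref{Wsmall} that
\begin{equation}\label{pilot}
\|D\|+\|\nabla W\|\le C\Theta r,\qquad \|W\|+\|f-\wt f\|\le C\Theta K^\nu r .
\end{equation}
A bounded function $\psi$ with a bounded second derivative satisfies
$\|\psi\|_\infty+\|\psi'\|_\infty\le C\|\psi\|^{2/5}$. Since
$\frac25(s-\nu)\ge\nu$, we deduce that
\begin{equation}\label{sup}
\|W\|_\infty+\|\Phi_f-\Phi_{\wt f}\|_\infty\le C\Theta K^{-\nu}.
\end{equation}
Together with \eqref{lin} and \eqref{pilot}, this yields
\begin{equation}\label{lin2}
\|\cA_{\wt f}\nabla W-\cS D\|\le C\Theta^2K^{-s-\nu}.
\end{equation}
For the bandwidth of Step 3, we have $h^s\le C\delta$ and, by \eqref{sizes},
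\[
\frac{\sigma}{ph}\le K^{-s-1/2}K^{-5/6}K^{11/10}=K^{-s-7/30}\le\delta .
\]
By Lemma \ref{korn}, $\wh V$ is the image of $\cS\wh D$ under a uniformly bounded
linear operator which sends $\cA_{\wt f}\nabla W$ to $\nabla W$. Also, $\wh D-D$
is the image of $\wh\Gamma^{(2)}-\Gamma_f$ under a uniformly bounded linear
operator. Both operators depend only on $\wt f$. Lemma \ref{lemprofile} and
\eqref{lin2} therefore show, after integrating over the first half, that
\[
\wh V=\nabla W+\Xi'+\Lambda',\qquad
\dE|\langle\Xi',\psi\rangle|^2\le C\frac{\sigma^2}p\|\psi\|^2,\qquad
\dE\|\Lambda'\|^2\le C\delta^2,
\]
for every deterministic $\psi$.

The functions $\nabla e_k/\sqrt{2\lambda_k}$, $k\neq0$, are orthonormal, and
$\nabla W=\sum_kc_k(W)\nabla e_k$. For $k\in J$, we have
$\lambda_k^{-1/2}\le\omega(\delta)/\delta$. For $k\notin J$ and $k\ne0$, we have
$|k|^{-s}\le\max(\omega(\delta),r)$. Hence Bessel's inequality, \eqref{Wbound}
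and Lemma \ref{arith} give
\begin{align}
\dE\|\wh W-(W-\bar W)\|^2
&\le C\frac{\sigma^2}{p}\sum_{1\le k\le K}\frac1{\lambda_k}
+C\frac{\omega(\delta)^2}{\delta^2}\dE\|\Lambda'\|^2
+C\bigl(\omega(\delta)^2+r^2\bigr)\nonumber\\
&\le C\bigl(r^2+\omega(\sigma^{s-\epsilon})^2\bigr).\label{What}
\end{align}
It remains to return to $f$. We expand \eqref{match} with $i=1$ and use
\eqref{pilot} and \eqref{sup} to obtain
\[
\|f-\wt f+\Phi_{\wt f}\cdot W(\cdot-x_1)\|
\le C\|D\|+C\Theta K^{-\nu}\|W\|\le C\Theta^2r .
\]
By \eqref{fhat}, we can write $\wh f-f=\Phi_{\wt f}\cdot(\bar W-b)+U$, where
$\dE\|U\|^2$ obeys the bound \eqref{What}. Now $c_0$ and $c_1$ vanish on
$\wh f-f$, whereas $c_0(\Phi_{\wt f}\cdot z)=z_3$ and
$c_1(\Phi_{\wt f}\cdot z)=z_1+2\pi\mathrm{i}z_2$ for $z\in\dR^3$. Therefore
$|\bar W-b|\le C\|U\|$, and \eqref{up2} follows. \qed

\subsection{Proof of Theorem \ref{lower}.}
We take $a_j=1$ throughout.

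\smallskip
\noindent\textit{The term $r^2$.}
Let $v_j=0$, let the $\theta_j$ be uniform, and reveal them to the statistician.
Put $M=\lceil K\rceil$ and fix a nonzero smooth function $\psi$ supported in
$(0,1)$. For $0\le m<M$, let
\[
\psi_m(u)=\eta M^{-s-3}(\partial_u^3+4\pi^2\partial_u)\bigl[\psi(Mu-m)\bigr].
\]
These functions have disjoint supports, are orthogonal to $1$ and $e_{\pm1}$, and
satisfy $\|\psi_m\|^2\asymp\eta^2M^{-2s-1}$. For $\eta$ small, $f_0$ plus the sum
of any subfamily belongs to $\cF$. Adding one $\psi_m$ changes the law of the
data by a Kullback--Leibler divergence $np\|\psi_m\|^2/(2\sigma^2)\le C\eta^2$.
Assouad's lemma \cite[Section 2.7.2]{T} gives
$\cR(p,\sigma)\ge cM^{-2s}\ge c'r^2$.

\smallskip
\noindent\textit{Choice of a fast oscillation.}
Fix an integer $N$ with $N+1\ge s/\epsilon$, and let $\mathbf m(u,z)$ be the
vector of monomials of degree at most $N$ in $(u,z)\in\dR\times\dR^n$. Choose
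finitely many points $(u_q,z_q)$ on which no nonzero polynomial of degree at most
$N$ vanishes identically. Such a family exists in every open set and the property
is stable under perturbation. So we may take the $u_q$ distinct, in a subinterval
of $(0,1)$ shorter than every gap of the design. The points $x_i+u_q$ of $\dT$
are then distinct, and there is a smooth function $\psi$ on $\dT$, with mean
zero, such that $\psi(x_i+u_q)=z_{q,i}$. For $\alpha\in\dT^n$, put
$\Psi_\alpha(u)=(\psi(\alpha_i+u))_i$. The Gram matrix
\[
\int_0^1\mathbf m(u,\Psi_\alpha(u))\,\mathbf m(u,\Psi_\alpha(u))^Tdu
\]
is positive definite at $\alpha=x=(x_1,\dots,x_n)$, and hence uniformly so on a
neighbourhood of $x$. A rotation of $\dT^n$ is minimal on each orbit closure.
Therefore the integers $M$ for which $Mx$ is in this neighbourhood have bounded
gaps. Let $M$ be the first of them above $C_1p^{1/(N+1)}/\sigma$, where
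$C_1\ge2$ is chosen below. Then $M^{-s}\ge c\sigma^sp^{-\epsilon}$. We write
$\Psi=\Psi_{Mx}$.

\smallskip
\noindent\textit{Two hypotheses.}
For $k\ge2$ and small constants $\eta_1,\eta_2>0$, the shapes
\[
f_1=f_0+\eta_1M^{-s}\psi(M\,\cdot),\qquad
f_2=f_1+\eta\cos(2\pi k\,\cdot),\qquad
\eta=\eta_2\min\bigl(k^{-s},M^{-s}/\sqrt{\lambda_k}\bigr),
\]
belong to $\cF$. Write $t=-\theta$. Under $f_1$, we take $v=0$. Under $f_2$, we
take $t$ uniform and $v=-\eta\cos2\pi k(x_1+t)$. On the arc $t=(m+u)/M$,
$0\le u<1$, both noiseless curves have the form
\begin{equation}\label{lift}
F_{f_0}\bigl((m+u)/M\bigr)+\eta_1M^{-s}z,
\end{equation}
with $z=\Psi(u)$ under $f_1$ and $z=\Psi(u)+\zeta_m(u)$ under $f_2$. By
\eqref{dist},
\[
|\zeta_m|\le C\eta\sqrt{\lambda_k}\,M^s/\eta_1\le C\eta_2/\eta_1 .
\]
We invert the Gram matrix to find a polynomial $\pi_m$ of degree at most $N$ such
that $g_m(u)=1+\pi_m(u,\Psi(u))$ satisfies
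\begin{equation}\label{moments}
\int_0^1\mathbf m(u,\Psi(u))\,g_m(u)\,du
=\int_0^1\mathbf m\bigl(u,\Psi(u)+\zeta_m(u)\bigr)\,du .
\end{equation}
The coefficients of $\pi_m$ are $O(\eta_2/\eta_1)$. We take $\eta_2/\eta_1$ so
small that $|g_m-1|\le1/2$. The constant monomial in \eqref{moments} gives
$\int g_m=1$. Under $f_1$, we give to $t$ the density equal to $g_m(u)$ on the
$m$-th arc. Both hypotheses satisfy $(\cH_3)$.

Consider the Gaussian density with mean \eqref{lift} and covariance $\sigma^2I_n$
as a function of $(u,z)$ with values in $L^1(\dR^n)$. The derivatives of order
$q\geq1$ of \eqref{lift} are $O(M^{-q})$, and those of the density with respect
to its mean are $O(\sigma^{-q})$. Its derivatives of order $N+1$ in $(u,z)$ are
thus $O((M\sigma)^{-N-1})$. By \eqref{moments}, its Taylor polynomial of degree
$N$ has the same integral under the two hypotheses, on each arc. Consequently,
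the total variation distance between the two laws of the whole sample is at most
$Cp(M\sigma)^{-N-1}$. This is less than $1/2$ for $C_1$ large.

Le Cam's two-point bound gives $\cR(p,\sigma)\ge c\eta^2$, with $c$ independent
of $k$. Since $\lambda_{2k}\le4\lambda_k$, restricting \eqref{omega} to $k\ge2$
loses at most a factor $2^s$. Taking the supremum over $k$, we obtain
$\cR(p,\sigma)\ge c\,\omega(M^{-s})^2\ge c'\omega(\sigma^sp^{-\epsilon})^2$.
\qed

\subsection{Proof of Theorem \ref{main}.}
Here $r\asymp\sigma^{s(\beta+2)/(2s+1)}$. Part (2) follows from Theorem
\ref{lower} and Lemma \ref{arith}(1), on letting $\epsilon\to0$.

For part (1), note that $(\cH_1)$ forces $n\ge7$. By Lemma \ref{arith}(2),
$(\cH_5)$ holds almost surely for every $\nu$ in $(1/(n-1),1/5]$. Then
\eqref{up2} and Lemma \ref{arith}(3) give
\[
\cR(p,\sigma)\le C\bigl(r^2+\sigma^{2(s-\epsilon)s/(s+\nu)}\bigr).
\]
As $s/(s+\nu)\to\gamma$ when $\nu\to1/(n-1)$, this and part (2) prove
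\eqref{exponent}. If $\beta<(2s+1)\gamma-2$, we can choose $\epsilon$ and $\nu$
so that the second term is $o(r^2)$, and Theorem \ref{lower} gives the matching
lower bound.

In part (3), we have $r\le\sigma^s$. Theorem \ref{lower}, \eqref{up1} and
\eqref{omegaprop} place the risk between $cp^{-2\epsilon}\omega(\sigma^s)^2$ and
$C\sigma^{-2\epsilon}\omega(\sigma^s)^2$, for every small $\epsilon>0$. \qed

\section{APPENDIX}

\subsection{Small divisors.}

\begin{lem}\label{arith}
Let $n\geq2$.
\begin{enumerate}
\item For every design, $\omega(\delta)\ge c\delta^\gamma$ for $0<\delta\le1$.
\item For almost every design and every $\nu>1/(n-1)$, we have
$\inf_{k\ge1}k^\nu\sqrt{\lambda_k}>0$.
\item Under $(\cH_5)$, $\omega(\delta)\le C\delta^{s/(s+\nu)}$ and
$\sum_{1\le k\le K}1/\lambda_k\le CK$.
\end{enumerate}
\end{lem}

\begin{proof}
By Dirichlet's theorem and \eqref{dist}, for each $q\ge1$ there is $1\le k\le q$
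with $\sqrt{\lambda_k}\le Cq^{-1/(n-1)}$. So
$\omega(\delta)\ge c\min(q^{-s},\delta q^{1/(n-1)})$, and we obtain (1) by making
the two terms equal.

The set of designs for which the right-hand side of \eqref{dist} is less than
$k^{-\nu}$ has Lebesgue measure at most $(2k^{-\nu})^{n-1}$. Moreover, almost
every design has $\lambda_k>0$ for all $k\ge1$. The Borel--Cantelli lemma gives
(2).

The first bound in (3) follows from
$\min(k^{-s},C\delta k^\nu)\le C'\delta^{s/(s+\nu)}$. For the second, the
triangle inequality in \eqref{lambda} gives
$\sqrt{\lambda_{k-l}}\le\sqrt{\lambda_k}+\sqrt{\lambda_l}$. By $(\cH_5)$, two
distinct elements of $\{k\ge0:\sqrt{\lambda_k}\le u\}$ are therefore at distance
at least $(c/2u)^{1/\nu}$. This set contains $0$, so it has at most $CKu^{1/\nu}$
elements in $[1,K]$. Summing over $u=2^{-m}$, we get
$\sum_{1\le k\le K}1/\lambda_k\le CK\sum_{m\geq0}4^m2^{-m/\nu}\le C'K$.
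\end{proof}

\subsection{The condition on the shape.}
Condition \eqref{nondeg} is a lower bound, uniform in $m$, on the Gram matrix of
the six functions $\Phi_f$ and $e_m\Phi_f$. The case of $-m$ reduces to that of
$m$. By the Riemann--Lebesgue lemma, this matrix converges as $m\to\infty$ to two
diagonal copies of the Gram matrix of $\Phi_f$. Linear independence for each
$m\ge1$ therefore implies \eqref{nondeg} for some $\kappa>0$. This property is
open in $C^1$.

Let us check it for $f_0$. Suppose that
$b\cdot\Phi_{f_0}=e_m\,b'\cdot\Phi_{f_0}$ with $m\ge1$. For $1\le|k|\le5$, the
$k$-th Fourier coefficient of $b\cdot\Phi_{f_0}$ is the affine function
$B(k)=b_1+2\pi\mathrm{i}kb_2$, and it is zero for $|k|>5$. Define $B'$ likewise
from $b'$. If $m\ge2$, the frequencies $-5,-4$ give $B=0$, and the frequencies
$m+4,m+5$ give $B'=0$. If $m=1$, the frequencies $2,3$ give $B(k)=B'(k-1)$ for
all $k$, and the frequencies $-5,6$ give $B(-5)=B(6)=0$, so that again $B=B'=0$.
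In both cases $b_3=e_mb_3'$, whence $b=b'=0$.

Finally, let $f$ be any $C^1$ function. For each $m$, the Gram determinant
associated with $f+u(f_0-f)$ is a polynomial in $u$ which does not vanish at
$u=1$. Hence this function satisfies \eqref{nondeg}, for some $\kappa>0$, for all
but countably many $u$. This proves the density claimed in Section 2.

\begin{thebibliography}{99}
\bibitem{B+} T. Bendory, A. Jaffe, W. Leeb, N. Sharon and A. Singer.
Super-resolution multi-reference alignment. \emph{Inf. Inference} 11 (2022).
\bibitem{BF} B. Bercu and P. Fraysse. A Robbins--Monro procedure for estimation
in semiparametric regression models. \emph{Ann. Statist.} 40 (2012).
\bibitem{BC} J. Bigot and B. Charlier. On the consistency of Fr\'echet means in
deformable models for curve and image analysis. \emph{Electron. J. Stat.} 5
(2011).
\bibitem{BGa} J. Bigot and S. Gadat. A deconvolution approach to estimation of a
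common shape in a shifted curves model. \emph{Ann. Statist.} 38 (2010).
\bibitem{BGe} J. Bigot and X. Gendre. Minimax properties of Fr\'echet means of
discretely sampled curves. \emph{Ann. Statist.} 41 (2013).
\bibitem{DFC} A. Delaigle, J. Fan and R. J. Carroll. A design-adaptive local
polynomial estimator for the errors-in-variables problem. \emph{J. Amer.
Statist. Assoc.} 104 (2009).
\bibitem{F} P. Fraysse. Recursive estimation in a class of models of deformation.
arXiv:1205.0880 (2012).
\bibitem{GLM} F. Gamboa, J.-M. Loubes and E. Maza. Semi-parametric estimation of
shifts. \emph{Electron. J. Stat.} 1 (2007).
\bibitem{GLL} \'E. Gassiat, S. Le Corff and L. Leh\'ericy. Deconvolution with
unknown noise distribution is possible for multivariate signals. \emph{Ann.
Statist.} 50 (2022), arXiv:2006.14226.
\bibitem{H} M. R. Herman. Sur la conjugaison diff\'erentiable des
diff\'eomorphismes du cercle \`a des rotations. \emph{Publ. Math. IH\'ES} 49
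(1979).
\bibitem{KW} J. Kiefer and J. Wolfowitz. Consistency of the maximum likelihood
estimator in the presence of infinitely many incidental parameters. \emph{Ann.
Math. Statist.} 27 (1956).
\bibitem{KE} A. Kneip and J. Engel. Model estimation in nonlinear regression
under shape invariance. \emph{Ann. Statist.} 23 (1995).
\bibitem{KG} A. Kneip and T. Gasser. Convergence and consistency results for
self-modeling nonlinear regression. \emph{Ann. Statist.} 16 (1988).
\bibitem{LSM} W. H. Lawton, E. A. Sylvestre and M. S. Maggio. Self modeling
nonlinear regression. \emph{Technometrics} 14 (1972).
\bibitem{LNS} O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the
$L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113
(1999).
\bibitem{MD} T. Mengesha and Q. Du. Nonlocal constrained value problems for a
linear peridynamic Navier equation. \emph{J. Elasticity} 116 (2014).
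\bibitem{NS} J. Neyman and E. L. Scott. Consistent estimates based on partially
consistent observations. \emph{Econometrica} 16 (1948).
\bibitem{R1} M. W. Rupniewski. Super-resolution of periodic signals from short
sequences of samples. arXiv:2010.11609 (2020).
\bibitem{R2} M. W. Rupniewski. Period and signal reconstruction from the curve of
trains of samples. \emph{IET Signal Process.} 16 (2022).
\bibitem{S} L. A. Stefanski. Unbiased estimation of a nonlinear function of a
normal mean with application to measurement error models. \emph{Comm. Statist.
Theory Methods} 18 (1989).
\bibitem{T} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}.
Springer, 2009.
\bibitem{V} M. Vimond. Efficient estimation for a subclass of shape invariant
models. \emph{Ann. Statist.} 38 (2010).
\end{thebibliography}

\end{document}
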